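# Non-approximability of Decentralized Control without a Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabinovich, Goldman and Rosenschein proved that approximate decentralized control is NEXP-hard by letting the environment act as the verifier of a two-prover protocol. Their verifier is a finite automaton with an added step counter, and it converses with the agents for polynomially many epochs. We determine what remains when both the counter and the conversation are removed. Two-prover protocols whose verifier is a finite automaton that halts on every run decide, with bounded error, exactly the class $\mathrm{NE}=\mathrm{NTIME}(2^{O(n)})$. Moreover, for any constant error it suffices that the automaton read its input once, send each prover one symbol per letter, and receive one symbol from each at the end.

Consequently, for every $\epsilon>0$ there is one fixed, finite, stationary two-agent Dec_MDP, with uncontrolled transitions and a terminal reward, for which telling value $1$ from value at most $\epsilon$ is complete for nondeterministic doubly exponential time. The only input is the horizon, written in binary.

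## 1 Introduction

Optimal control of a decentralized partially observable Markov decision process (Dec_POMDP) over a polynomial horizon is NEXP-complete [9]. Rabinovich, Goldman and Rosenschein [22] showed that approximation is just as hard. They start from MIP = NEXP [4], in the finite-automaton form that goes back to Feige and Shamir [18]. Cheating provers can make that automaton overrun its time bound, so they add a logarithmic step counter. The resulting process has polynomially many states and a polynomial horizon. It reacts to the agents at every epoch, and it is not jointly observable.

We ask how much of this machinery is needed. A finite automaton that halts on every run must halt in linear time, so without a counter it verifies nothing outside NE. Our main result is that it verifies everything in NE, even if it ignores the provers until its input ends. In terms of control, the environment can consist of a hidden constant and white noise, seen through time-invariant sensors with one step of memory. Each agent makes a single decision, and the agents' joint observation reveals the state. The gap is $1$ versus an arbitrary constant $\epsilon$, rather than the $2^{-n}$ of [22]; for these systems a constant is best possible.

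Earlier protocols meet these restrictions only separately. The verifier of [18] relies on interaction to make up for its lack of memory. One-round protocols with short answers [2, 17, 23] have general polynomial-time verifiers. Probabilistically checkable proofs with simple query patterns [8, 13] still let the pattern depend on the input length. Tiling problems whose only input is the size of the grid are hard [19], but on a grid the gap is a vanishing fraction of the constraints [1]. We know of no earlier characterization of finite-state two-prover verifiers that work in real time or in one round.

The main difficulty is that an automaton without a clock must treat all positions alike. It cannot even divide its random bits into field elements of growing length, as the usual low-degree tests require. It can, however, multiply a random polynomial matrix by a fixed elementary matrix, on either side. These two actions commute and both are expanding. We show that this suffices to raise an inverse polynomial gap to a constant. We then show how to check an arbitrary polynomial-time predicate with delays and bitwise operations on strings of linear length.

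Several ingredients are borrowed. The arithmetization follows [3, 4, 7], and Lemma 1 is a standard test in the style of [16]. Letting a vertex hold opinions about other vertices is Dinur's idea [11]. The use of fault-tolerant routing to move constraints onto a prescribed graph comes from [6]; see also [5]. Left-right Cayley complexes come from [12], and the recursion in Lemma 3 resembles the series-parallel constructions of Moore and Shannon [20]. The last stage is a variant of the Hadamard-code verifier of [2].

## 2 Markov Decision Processes without Control

A two-agent Dec_POMDP has finite sets of states, actions and observations, a transition rule, an observation rule and a common reward [9]. A joint policy maps each agent's own observation history to that agent's action. The process is a Dec_MDP if the two current observations together determine the state. We use the following special case.

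**Definition 1.** A *passive system* consists of finite sets $\Theta$ (modes), $\Xi$ (noise symbols), $\Omega_1,\Omega_2$ (observations) and $A_1,A_2$ (actions), together with functions
$$o_i:\Theta\times\{0,1\}\times(\Xi\cup\{\Box\})\times\Xi\to\Omega_i,\qquad r:\Theta\times\Xi\times A_1\times A_2\to\{0,1\}.$$
On a nonempty word $x=x_1\cdots x_T$, known to both agents, it runs as follows.

- A mode $\theta$ and noise symbols $\xi_1,\dots,\xi_T$ are drawn independently and uniformly, and $\xi_0=\Box$.
- At epoch $t$, agent $i$ observes $o_i(\theta,x_t,\xi_{t-1},\xi_t)$.
- After epoch $T$ the agents choose $a_1,a_2$ and receive $r(\theta,\xi_T,a_1,a_2)$.

We write $\mathrm{val}(x)$ for the largest expected reward of a joint policy.

The state at epoch $t$ is $(\theta,\xi_t)$. The system is *jointly observable* if the two observations of each epoch determine this state. On the words $1^T$, a passive system is a single stationary Dec_POMDP with a terminal reward, run for different horizons. For a general word $x$, adding $t$ to the state gives a stationary Dec_POMDP with the total-reward criterion of [22]. It has $O(T)$ states and horizon $T+1$.

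## 3 Multi-Prover Protocols with Finite-State Verifiers

**Definition 2.** A *finite-state verifier* is a two-way probabilistic finite automaton with rational transition probabilities. It exchanges symbols from a finite alphabet with two provers, who know the input but cannot communicate. It is *strictly halting* if it has no infinite run, whatever its coins and the replies may be. It *decides* $L$ if its optimal acceptance probability is at least $2/3$ on $L$ and at most $1/3$ elsewhere.

A passive system is a strictly halting verifier that moves its head right at every step and receives answers only at the end. We ignore the empty word throughout.

Two functions are *$\zeta$-close* if they differ on at most a $\zeta$ fraction of their domain. For $i\ne j$, let $E_{ij}(y)$ be the $3\times3$ identity matrix with $y$ added in position $(i,j)$. Let $\Sigma$ consist of the identity and the twelve matrices $E_{ij}(1),E_{ij}(\tau)$ over $\mathbb F_2[\tau]$. Each element of $\Sigma$ is its own inverse. We rely on the following known results.

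**Theorem 1.**

1. *(Tableaux as tilings; see [24].) For $L\in\mathrm{NE}$ there are a finite tile set $D$ with horizontal and vertical compatibility relations, an integer $c$, and a polynomial-time map $x\mapsto\sigma(x)\in D^{O(|x|)}$ with the following property. For every $N\ge2^{c|x|}$, we have $x\in L$ if and only if the $N\times N$ square has a tiling whose bottom row begins with $\sigma(x)$.*
2. *(Property (T); Kazhdan, see [14, Theorem 1.1].) There is $\kappa>0$ such that, in every unitary representation of $EL_3(\mathbb F_2[\tau])=\langle\Sigma\rangle$ without nonzero invariant vectors, every unit vector is moved a distance at least $\kappa$ by some element of $\Sigma$.*
3. *(Fagin [15].) Every polynomial-time property of a fixed list of relations on a finite ordered set is expressed by an existential second-order sentence.*
4. *(Linearity testing [10].) A map between finite abelian groups that violates additivity on a $\zeta$ fraction of pairs is $O(\zeta)$-close to a homomorphism, with an absolute constant.*
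5. *(Parallel repetition [23].) If a two-prover one-round game has value at most $1-\delta$, its $k$-fold repetition has value at most $\beta^k$, where $\beta<1$ depends only on $\delta>0$ and the answer sets.*

## 4 Approximate Solutions without a Clock

**Theorem 2.** *For a language $L\subseteq\{0,1\}^+$ the following are equivalent.*

1. *$L\in\mathrm{NE}$.*
2. *For every $\epsilon>0$ there is a jointly observable passive system with $\mathrm{val}(x)=1$ for all $x\in L$ and $\mathrm{val}(x)\le\epsilon$ for all $x\notin L$.*
3. *A strictly halting finite-state verifier decides $L$.*

*Proof.* Clearly (2) implies (3). Assume (3). On a word of length $T$ the verifier has $O(T)$ configurations, each comprising its state, head position and current messages. No run repeats a configuration, since the intervening coins and replies could then be repeated forever. So all runs have length $O(T)$. We can therefore guess both strategies and compute the acceptance probability in time $2^{O(T)}$, which gives (1).

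The proof that (1) implies (2) has four parts. We turn a tiling into constraints on a matrix group, make the gap constant, make the verifier finite-state, and finally build the passive system.

Fix $L\in\mathrm{NE}$. Constants may depend on $L$ but not on $x$. Let $T=|x|$ and $n=CT$, with $C$ chosen in Lemma 2, and put
$$R=\mathbb F_2[\tau]/(\tau^n),\qquad G=SL_3(R).$$
Since $R$ is a local ring, $G$ is generated by elementary matrices, and hence by $\Sigma$. A *class* is a set of all matrices in $GL_3(R)$ with a given determinant. The group $G$ acts transitively on each class from the left and from the right.

For functions on a class, define $P_{\rm left}\psi(v)=\mathbb E_{s\in\Sigma}\,\psi(sv)$ and $P_{\rm right}\psi(v)=\mathbb E_{s\in\Sigma}\,\psi(vs)$. These operators are self-adjoint. By Theorem 1(2), their eigenvalues on functions of mean zero lie in $[-11/13,\,1-\kappa^2/26]$. Thus there is an absolute constant $\lambda<1$ such that either operator $P$ satisfies
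$$\mathrm{Var}(P^k\psi)\le\lambda^{2k}\,\mathrm{Var}(\psi).\tag{1}$$

**From Tilings to Constraints on a Matrix Group —** We begin with a weak low-degree test. Fix $d\ge1$, a finite field $F$ and a map $f:F^M\to F^K$. An axis-parallel line is *bad* if some component of $f$ has degree greater than $d$ on it. Let $b_j$ be the fraction of lines in direction $j$ that are bad, and let $b(f)=\sum_jb_j$.

**Lemma 1.** *Suppose $|F|\ge4Md$ and $b(f)\le\beta_M:=(1-d/|F|)^M/(2d+4)$. Then $f$ is $b(f)$-close to a polynomial map of degree at most $d$ in each variable.*

*Proof.* We use induction on $M$, the case $M=0$ being trivial. Among the restrictions of $f$ to the hyperplanes $X_M=\text{const}$, take the $d+1$ with the smallest values of $b$. Each has $b\le b(f)/(1-d/|F|)\le\beta_{M-1}$, so each is $\beta_0$-close to a polynomial map. Interpolate these maps in $X_M$ to obtain $f^*$.

The maps $f$ and $f^*$ agree on every line in direction $M$ that is not bad and on which they agree at the $d+1$ chosen points. Hence the set $B$ on which they differ has density $\alpha\le(d+2)\beta_0=1/2$.

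On any axis-parallel line that is not bad, the density of $B$ is either $0$ or at least $1-d/|F|$. The variance of the indicator of $B$ is at most the sum, over directions, of its mean variance along lines (the Efron–Stein inequality). Therefore
$$\alpha/2\le\alpha(1-\alpha)\le\sum_j\bigl(b_j/4+\alpha d/|F|\bigr)\le b(f)/4+\alpha/4,$$
and $\alpha\le b(f)$. □

**Lemma 2.** *For a suitable integer $C\ge2$, one can compute from $x$, in polynomial time, words $\gamma_1=1,\gamma_2,\dots,\gamma_q$ over $\Sigma$ and a number $\eta\ge n^{-O(1)}$ with the following property. Consider labelings $f$ of $GL_3(R)$ by strings of a fixed polynomial length. There is a polynomial-time predicate of $x,v,f(\gamma_1v),\dots,f(\gamma_qv)$, called the constraint at $v$, such that:*

- *if $x\in L$, some labeling satisfies all constraints;*
- *if $x\notin L$, every labeling violates more than an $\eta$ fraction of the constraints in every class.*

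*Proof.* Take $D,c,\sigma$ from Theorem 1(1), and set
$$k=\lceil\log_2(T+1)\rceil,\quad h=2^k,\quad m=\lceil cT/k\rceil,\quad M=2m,\quad d=(2|D|+1)h.$$
Let $F$ be the smallest field of characteristic two with $|F|\ge4M(2|D|+1)d$. Then $M\log_2|F|=O(T)$, and we choose $C$ so that $M\log_2|F|\le n$. Regard $D$ as a subset of $F$, and let $H\subseteq F$ be an additive subgroup of size $h$.

Identify $H^m$ with $\mathbb F_2^{km}$ by a basis of $H$, and list it in reflected Gray code order. This makes $H^M$ a square of side $2^{km}\ge2^{cT}$. The right or upper neighbor of a cell $X$ is $X+e$, where $e$ is one of the $2km$ binary basis vectors. Let $\chi_e(X)$ indicate that $X+e$ is such a neighbor. Let $\iota_j(X)$ indicate the $j$th cell of the bottom row.

Extend these indicators to polynomials of degree less than $h$ in each variable. The extensions can be evaluated in polynomial time. For $\iota_j$ this is a product formula. For $\chi_e$, recall that the Gray code flips the lowest bit if the weight is even, and otherwise flips the bit above the lowest one. So $\chi_e$ has a constant-width branching program that reads the bits in order, and its Lagrange sum can be computed by dynamic programming.

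Let $V_e$ be a bivariate polynomial of total degree at most $2|D|$ that is $0$ on the pairs of tiles compatible in the direction of $e$, and $1$ on the other pairs. A polynomial $g$ restricts to a valid tiling exactly when the following polynomials $\Phi_\nu$ all vanish on $H^M$:
$$\prod_{t\in D}(g(X)-t),\qquad\chi_e(X)\,V_e\bigl(g(X),g(X+e)\bigr),\qquad\iota_j(X)\,(g(X)-\sigma(x)_j).$$
Here $e$ ranges over the basis vectors and $j$ over the positions of $\sigma(x)$. Put $Z(Y)=\prod_{a\in H}(Y-a)$. Vanishing on $H^M$ is equivalent to the existence of polynomials $g_{\nu i}$ with
$$\Phi_\nu(X)=\sum_{i=1}^MZ(X_i)\,g_{\nu i}(X).\tag{2}$$

A label at $X\in F^M$ lists claimed values of $g$ and of all the $g_{\nu i}$. The constraint at $X$ requires that none of the $M$ axis-parallel lines through $X$ be bad, and that (2) hold at $X$. It reads the labels at $X+y_1,\dots,X+y_q$, for fixed offsets with $y_1=0$ and $q\le M|F|$.

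If a tiling exists, let $g$ be its extension of degree less than $h$ in each variable. Then each $\Phi_\nu$ has degree at most $d$ in each variable. Successive division by $Z(X_1),\dots,Z(X_M)$ gives $g_{\nu i}$ with the same bound, and all constraints hold.

Conversely, suppose at most an $\eta=1/(16Md)$ fraction of the constraints fail. Then $b(f)\le1/(16d)\le\beta_M$. By Lemma 1, $f$ is $1/16$-close to a polynomial map $f^*$ of degree at most $d$ in each variable. This map satisfies each equation (2) on at least $13/16$ of $F^M$. Both sides have total degree at most $M(2|D|+1)d\le|F|/4$, so by the Schwartz–Zippel lemma they are equal. Hence a tiling exists.

It remains to move these constraints to $GL_3(R)$. Identify $F^M$ additively with the span of the first $M\log_2|F|$ monomials of $R$, and put $\gamma_i=E_{12}(y_i)$. For $v\in GL_3(R)$, let $j$ be the first index for which $v_{2j}$ is a unit. Let $\pi(v)\in F^M$ be the truncation of $v_{1j}/v_{2j}$. Then
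$$\pi(E_{12}(y)v)=\pi(v)+y\qquad(y\in F^M).$$
Impose at $v$ the constraint of $\pi(v)$. Each class splits into orbits of the group $E_{12}(F^M)$, and each orbit carries one copy of the constraints on $F^M$.

Finally, $E_{ij}(yy')$ is the commutator of $E_{il}(y)$ and $E_{lj}(y')$ for distinct $i,j,l$. Halving exponents gives a word of length $O(n^2)$ for each $E_{12}(\tau^a)$, and so a word of length $O(n^3)$ for each $\gamma_i$. □

**The Gap Is Made Constant —** An automaton can pass from $v$ to $sv$ or $vs$ for $s\in\Sigma$, but the words $\gamma_i$ are long. A small constant fraction of faulty points might block almost all the direct paths from $v$ to $\gamma_iv$. We use right multiplications to go around the faults.

A *move* is a pair $(a,b)\in G\times G$; it takes $v$ to $avb$. For $s\in\Sigma$, the move $(a,b)$ is *adjacent* to $(sa,b)$ and to $(a,bs)$. Suppose some points of a class are designated *good*. A move is *open at $v$* if it takes $v$ to a good point. Write $\Sigma^k$ for the set of products of $k$ elements of $\Sigma$.

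Put $p=1/100$. Fix an integer $\rho$ with $\lambda^{2\rho}\le p/2$, and put $\delta_0=p/(4\cdot13^\rho)$. For a word $\omega=s_l\cdots s_1$, define
$$\mathrm{Tube}_k(\omega)=\{(s_j\cdots s_1,\ b):\ 0\le j\le l,\ b\in\Sigma^{\rho k}\}.$$

**Lemma 3.** *Suppose the good points have density at least $1-\delta_0$ in the class, and $\omega$ has length at most $2^k$. Then for all but a $p$ fraction of the points $v$, there is a path in $\mathrm{Tube}_k(\omega)$ from $(1,1)$ to $(\omega,1)$ whose moves are all open at $v$. The same holds with left and right exchanged.*

*Proof.* For $k=0$ it suffices that $v$ and $\omega v$ be good. For $k>0$, write $\omega=\omega''\omega'$, with both parts of length at most $2^{k-1}$. Let $Y$ be the set of $v$ such that the conclusion for $k-1$ holds for $\omega'$ at $v$ and for $\omega''$ at $\omega'v$. Its density is at least $1-2p\ge1/2$. For $v\in Y$, concatenation gives an open path from $(1,1)$ to $(\omega,1)$ in $\mathrm{Tube}_{k-1}(\omega)$.

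If $v\Sigma^\rho$ misses $Y$, then $P_{\rm right}^\rho1_Y(v)=0$. By (1) and Chebyshev's inequality, such $v$ have density at most $\lambda^{2\rho}\le p/2$. The points $v$ for which $v\Sigma^\rho\cup\omega v\Sigma^\rho$ contains a point that is not good have density at most $2\cdot13^\rho\delta_0=p/2$.

For any other $v$, choose $b\in\Sigma^\rho$ with $vb\in Y$. Walk from $(1,1)$ to $(1,b)$. Then follow the path for $vb$, replacing each of its moves $(a,b')$ by $(a,bb')$, to reach $(\omega,b)$. Finally walk back to $(\omega,1)$. All these moves lie in $\mathrm{Tube}_k(\omega)$ and are open at $v$. □

We always use the least admissible $k$, so a tube has size polynomial in the length of its word.

**Lemma 4.** *There is a polynomial-time test that, given $x$ and $u\in R^{3\times3}$, reads the entries of a table $O$ at $u$, $su$ and $us$ for $s\in\Sigma$, each a string of polynomial length, such that:*

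- *if $x\in L$, some table passes for every $u$;*
- *if $x\notin L$, every table fails for at least a $\delta_0/4$ fraction of all $u$.*

*Proof.* Choose $\ell=O(\log n)$ with $2q\lambda^{2\ell}/p^2\le\eta$. For $i\le q$ and words $a,b,a',b'$ of length $\ell$, consider the route
$$(a,b)\ \longrightarrow\ (a'\gamma_i,b)\ \longrightarrow\ (a'\gamma_i,b').\tag{3}$$
Its first leg applies the word $a'\gamma_ia^{-1}$ on the left, and its second applies $b^{-1}b'$ on the right. Place the tube of each leg at that leg's initial move $(a_0,b_0)$ by the map $(c,c')\mapsto(ca_0,b_0c')$, which preserves adjacency. Let $W$ be the union of all these tubes. It has polynomial size and can be listed in polynomial time.

Say that $u$ *supervises* $v$ if some move in $W$ takes $v$ to $u$. The entry $O[u]$ assigns a label, its *opinion*, to every point of the set
$$\{\gamma_iv:\ u\text{ supervises }v,\ i\le q\}.$$
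An invertible $u$ passes the test, and is called good, if:

- its opinions satisfy the constraint at every point that it supervises; and
- they agree with those of $O[su]$ and $O[us]$ on all common points, for every $s\in\Sigma$.

A singular $u$ always passes. If $x\in L$, the restrictions of a satisfying labeling pass everywhere.

Suppose now that in some class the good points have density at least $1-\delta_0$. Let $a,b,a',b'$ be independent uniform words of length $\ell$. Define $f(v)$ as a most likely opinion of $O[avb]$ about $v$. We show that $f$ violates at most an $\eta$ fraction of the constraints of the class.

Let $B(\omega)$ be the exceptional set of Lemma 3 for a left word $\omega$, and $B'(\omega)$ that for a right word. Put
$$\psi_i(u)=\Pr_{a,a'}[\,au\in B(a'\gamma_ia^{-1})\,],\qquad\psi'(u)=\Pr_{b,b'}[\,ub\in B'(b^{-1}b')\,].$$
These functions take values in $[0,1]$ and have mean at most $p$. For fixed $v$, the first leg of (3) starts at an exceptional point with probability $P_{\rm right}^\ell\psi_i(v)$. The second does so with probability $P_{\rm left}^\ell\psi'(\gamma_iv)$. By (1) and Chebyshev's inequality, all $2q$ of these probabilities are at most $2p$, except on a set of $v$ of density at most $2q\lambda^{2\ell}/p^2\le\eta$.

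Fix $v$ outside that set, and consider the graph of moves in $W$ that are open at $v$. For each $i$, the two ends of (3) lie in one component of this graph with probability at least $1-4p$. For $i=1$ the ends are independent and identically distributed. Hence a single component $\mathcal K$ contains $(a,b)$ with probability at least $1-4p$. It follows that, for every $i$,
$$\Pr[(a'\gamma_i,b')\in\mathcal K]\ge1-8p>1/2.$$

Every point reached from $v$ by a move of $\mathcal K$ is good and supervises $v$. As $\mathcal K$ is connected, these points all hold the same opinions about $\gamma_1v,\dots,\gamma_qv$, and those opinions satisfy the constraint at $v$. By the last inequality, their opinion about $\gamma_iv$ is $f(\gamma_iv)$. So $f$ satisfies the constraint at $v$, and Lemma 2 gives $x\in L$.

Thus, if $x\notin L$, more than a $\delta_0$ fraction of every class fails. A uniform $u$ is invertible with probability $168/512>1/4$. □

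**The Verifier Is Finite-State —** The addresses in Lemma 4 are easy to generate, but the entries are long and the test needs polynomial time. We now remove both defects.

A *track* is an element of $R$, viewed as its string of $n$ coefficients. Multiplication by $\tau$ delays a track by one position. We write $y\circ y'$ for the bitwise product. The *input track* $w$ repeats each letter of $x$ exactly $C$ times.

For a tuple $z$ of tracks, *column* $i$ lists their $i$th bits, and column $-1$ is $\Box$. A track-valued function of $(w,z)$ is *local* if its bit $i$ is a fixed function, independent of $i$ and $n$, of $w_i$ and of columns $i-1$ and $i$ of $z$. Examples are $y+y'$, $\tau y$, $y\circ y'$, $w\circ y$ and the constant $1\in R$.

**Definition 3.** A *local verifier* draws a fixed number of uniform tracks $z$. It reads a fixed number of bits from a table, at addresses that are fixed tuples of local functions of $(w,z)$. It decides by a fixed function of these bits and of the last column of $z$.

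A *$k$-array* $X$ is an element of $\mathbb F_2[\tau_1,\dots,\tau_k]/(\tau_1^n,\dots,\tau_k^n)$. Through its coefficients $X(i_1,\dots,i_k)$, it is also a $k$-ary relation on $\{0,\dots,n-1\}$. Its *form* is
$$\hat X(y_1,\dots,y_k)=\text{the coefficient of }(\tau_1\cdots\tau_k)^{n-1}\text{ in }X\cdot y_1(\tau_1)\cdots y_k(\tau_k).$$
This is a bijection between $k$-arrays and $k$-linear forms on $R$ over $\mathbb F_2$. A $0$-array is a bit.

Treat $w$ and the nine entries of $u$ as *parameters*. An *identity* is a fixed polynomial equation over $\mathbb F_2$ that must hold for all values of finitely many variable tracks. Its indeterminates are the last bits of these tracks, and values $\hat X(\varphi_1,\dots,\varphi_k)$ at local functions $\varphi_j$ of the parameters and the variable tracks. A property of parameters and arrays is *definable* if, for all $n\ge2$, it is equivalent to the existence of auxiliary arrays satisfying a fixed finite list of identities. Definable properties are closed under conjunction and under existential quantification of arrays.

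**Lemma 5.** *Every polynomial-time property of the parameters and of a fixed list of arrays is definable.*

*Proof.* Sums, permutations of variables, and tensor products (products of arrays in disjoint variables) are expressed directly by forms. Replacing $y_j$ by $\tau y_j$ multiplies the array by $\tau_j$. Putting $y_j=1$ restricts its $j$th index to $n-1$.

The form of the $1$-array $1$ is the last bit of its argument. Tensoring with this array lets us regard any array as a polynomial in additional variables. So we can define any linear equation between arrays that has fixed polynomial coefficients and applies each array to a list of distinct variables.

The equation $(1+\tau_1)J=1$ defines the all-ones array, whose form $\hat J(y)$ is the sum of the bits of $y$. The form $\hat J(y\circ y')$ then defines the equality relation $\mathrm{Eq}$. The equation $(1+\tau_2)\mathrm{Le}=\mathrm{Eq}$ defines the order. For a parameter $c$, the form $\hat J(c\circ y)$ defines the array that lists the bits of $c$ in reverse.

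The essential step is to take diagonals. We claim that $Z(i,\mathbf j)=X(i,i,\mathbf j)$ for all $i,\mathbf j$ if and only if there are arrays $U,V,Q$ such that, as truncated polynomials in variables $s,t,z,\mathbf v$,
$$X[s,t,\mathbf v]=Z[z,\mathbf v]+s\,U[z,s,\mathbf v]+t\,V[z,t,\mathbf v]+(z+st)\,Q[s,t,z,\mathbf v].\tag{4}$$
Given (4), substitute $z=st$, which is permitted because $(st)^n=0$. The last term vanishes. In every monomial from $U$ or $V$, the exponents of $s$ and $t$ differ. Comparing coefficients of $s^it^i\mathbf v^{\mathbf j}$ shows that $Z$ is the diagonal. Conversely, modulo $z+st$, each monomial $s^it^j$ equals $z^ls^{i-l}t^{j-l}$ with $l=\min(i,j)$. Separating the cases $i=j$, $i>j$ and $i<j$ gives (4).

All first-order operations on relations are now definable:

- A dummy argument is added by tensoring with $J$.
- Negation adds a tensor power of $J$.
- Arguments are identified by taking diagonals. Conjunction is a tensor product followed by such identifications.
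- To quantify the first argument of $X$ existentially, impose $Y=X\vee\tau_1Y$. This makes $Y$ the running disjunction of $X$ along that argument. Then restrict the argument to $n-1$.

A sentence yields a $0$-array, which we can require to equal $1$. Theorem 1(3) completes the proof. □

**Lemma 6.** *There are a local verifier and a constant $\delta>0$ such that some table is always accepted if $x\in L$, and every table is rejected with probability at least $\delta$ if $x\notin L$.*

*Proof.* We first note that if a function $R^k\to\mathbb F_2$ violates additivity in each argument with probability at most $\zeta$, then it is $O_k(\zeta)$-close to a $k$-linear form. Indeed, let $\Lambda(y)$ be a $(k-1)$-linear form nearest to the slice with first argument $y$. By induction, the mean distance is $O_k(\zeta)$. Hence $\Lambda(y)+\Lambda(y')+\Lambda(y+y')$ is nonzero at a random point with probability $O_k(\zeta)$. A nonzero $(k-1)$-linear form is nonzero with probability at least $2^{1-k}$. So $\Lambda$ violates additivity with probability $O_k(\zeta)$, and Theorem 1(4) applies to $\Lambda$.

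Store each entry of the table in Lemma 4 in a $k$-array, for a constant $k$, ignoring surplus bits. By Lemma 5, passing the test at $u$ is expressed by finitely many identities in the entries read and in auxiliary arrays $Y$. The new table contains a subtable $\hat O[u;\cdot]$ for each $u$, and a subtable $\hat Y[u;\cdot]$ for each $u$ and each $Y$. These are meant to be the forms of the corresponding arrays.

The verifier draws $u$ and works with the subtables of $O$ at $u,su,us$ and the auxiliary subtables at $u$. It tests each for additivity in each argument at random points. It also checks each identity at uniformly random variable tracks. In doing so it replaces each value $\hat X(\varphi_1,\dots,\varphi_j)$ by
$$\sum_{c\in\{0,1\}^j}\hat X(r_1+c_1\varphi_1,\dots,r_j+c_j\varphi_j),$$
with fresh uniform tracks $r_1,\dots,r_j$. For a multilinear form this sum is the required value, and each summand is read at a uniform point of its subtable. All addresses are local. Tagging them with all-zero or all-one tracks, and padding them, merges the subtables into one table. Completeness is immediate.

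For soundness, decode every subtable to an array whose form is nearest to it. This decoding is done once, and in particular it gives a single table $O$. Suppose that, conditioned on $u$, the verifier rejects with probability $\zeta$. The subtables used are then $O(\zeta)$-close to the decoded forms. So each identity holds for the decoded arrays with probability $1-O(\zeta)$.

For fixed parameters, an identity is a polynomial in the bits of the variable tracks. Its degree is at most a constant $d_0$, because each bit of a local function depends on boundedly many bits. If it is not the zero function, it is nonzero with probability at least $2^{-d_0}$. Thus there is a constant $\zeta_0>0$ such that $\zeta<\zeta_0$ forces all the identities to hold, and then $O$ passes at $u$. By Lemma 4 we may take $\delta=\zeta_0\delta_0/4$. □

**The Construction of the Passive System —** Let the verifier of Lemma 6 have addresses $q_1(z),\dots,q_Q(z)$. The noise symbol $\xi_t$ is the $t$th block of $C$ columns of $z$. By locality, the $t$th block of each address is a fixed function of $x_t,\xi_{t-1},\xi_t$. The system is as follows.

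- A mode is a pair $(i,j)\in\{0,\dots,Q\}\times\{1,\dots,Q\}$.
- At epoch $t$, agent 1 observes $i$ and $\xi_t$.
- Agent 2 observes $j$ and the $t$th block of one address. This address is $q_i(z)$ if $i\ge1$, and $q_j(z)$ if $i=0$.
- Agent 1 answers with a string in $\{0,1\}^Q$, and agent 2 with a bit.
- The string is *admissible* if $i\ge1$ and its bits are all equal, or if $i=0$ and the verifier accepts it, given the last column of $\xi_T$. The reward is $1$ exactly when the string is admissible and its $j$th bit is the answer of agent 2.

The two observations determine $(i,j,\xi_t)$, so the system is jointly observable. If $x\in L$, the agents always win by answering from a table that is always accepted.

Let $x\notin L$. A policy for agent 2 is a list of tables $\Pi_1,\dots,\Pi_Q$, one for each $j$. Suppose the agents win in every mode for some $z$. The modes with $i\ge1$ give $\Pi_i(q_i(z))=\Pi_1(q_i(z))$. The modes with $i=0$ show that the string $(\Pi_j(q_j(z)))_j$ is accepted. So the verifier accepts $\Pi_1$ on $z$. By Lemma 6,
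$$\mathrm{val}(x)\le1-\frac{\delta}{Q(Q+1)}.$$

Finally, run a constant number of independent copies side by side on the same word, and pay only if all of them are won. This is again a jointly observable passive system. It has value $1$ on $L$, and by Theorem 1(5) enough copies bring the value below $\epsilon$ elsewhere. This proves Theorem 2. □

### 4.1 The Decision Problem

The *gap problem* is to distinguish value $1$ from value at most $\epsilon$. Under the relative error of [22], the first case has a policy with error $0$ for the target reward $1$. In the second case every policy has error at least $1-\epsilon$. Write NEEXP for nondeterministic time $2^{2^{\mathrm{poly}(n)}}$.

**Corollary 1.** *Fix $\epsilon\in(0,1)$.*

1. *There is a fixed jointly observable passive system whose gap problem, on words of length $T$, is NEXP-complete. It can be solved in nondeterministic time $2^{O(T)}$, but not in nondeterministic time $2^{o(T)}$.*
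2. *There is a fixed finite stationary two-agent Dec_MDP, with action-independent transitions and observations and a terminal reward in $\{0,1\}$, whose gap problem is NEEXP-complete when the only input is the horizon in binary.*

*Proof.* The upper bounds follow by guessing a joint policy. For (1), padding gives an NEXP-complete language in NE. The nondeterministic time hierarchy gives a language in $\mathrm{NE}\setminus\mathrm{NTIME}(2^n)$. Apply Theorem 2 to their disjoint union.

For (2), padding gives an NEEXP-complete language $L_0\in\mathrm{NTIME}(2^{2^n})$. Let $L$ consist of the words $1^T$ such that $T$ has binary expansion $1y$ with $y\in L_0$. Since $T\ge2^{|y|}$, we have $L\in\mathrm{NE}$. Apply Theorem 2 and fix the input letter to $1$. □

### 4.2 Limits on Further Improvement

Passive systems retain two features: the sensors remember one step, and the agents see different things. Neither can be dropped, and the error cannot tend to zero.

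**Theorem 3.** *Fix a passive system.*

1. *If $o_1$ and $o_2$ do not depend on $\xi_{t-1}$, then $\{x:\mathrm{val}(x)\ge\alpha\}$ is regular for every $\alpha$.*
2. *Suppose the agents share all observations. If the resulting value is at least $\alpha$ on $L$ and at most $\alpha'<\alpha$ elsewhere, then $L$ is regular.*
3. *For all words $x,x'$, we have $\mathrm{val}(x)\ge\mathrm{val}(x')/(|A_1||A_2|)$.*

*Proof.* (1) Given the mode, the epochs are independent. So the value depends only on the last letter and on the numbers of zeros and ones before it. It is nondecreasing in both numbers, since the agents can ignore epochs. An upward closed subset of $\mathbb N^2$ is a finite union of quadrants, and a finite automaton can test membership in it.

(2) We adapt Rabin's isolated cut-point argument [21]. Let $\mu_x$ be the distribution of the posterior on $\Theta\times\Xi$ after the word $x$. The shared-information value of $xy$ is $\int\Phi_y\,d\mu_x$, where $\Phi_y$ is a maximum of linear functions with coefficients in $[0,1]$. Thus $\Phi_y$ is $1$-Lipschitz in the $\ell_1$ norm. If $\mu_x$ and $\mu_{x'}$ have Wasserstein distance less than $\alpha-\alpha'$, then $xy\in L\iff x'y\in L$ for all $y$. The distributions on a simplex form a compact space in this metric. So $L$ has finitely many Myhill–Nerode classes.

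(3) Uniformly random actions earn an amount $v_0$ that does not depend on the word. They coincide with the actions of any given joint policy with probability $1/(|A_1||A_2|)$, independently of the run. Hence $\mathrm{val}(x)\ge v_0\ge\mathrm{val}(x')/(|A_1||A_2|)$. □

## 5 Conclusions

The overrun that led Rabinovich, Goldman and Rosenschein to add a step counter can be avoided by a finite automaton exactly for the languages in NE. Since $\mathrm{NE}\ne\mathrm{NEXP}$, their protocol cannot be made both finite-state and strictly halting for every NEXP language. Their conclusion about control, however, needs neither the counter nor the interaction. For any constant error it holds for a fixed, jointly observable environment in which each of two agents makes one decision.

Passive systems also sharpen their comparison between full sharing and no sharing of information. For general processes the two extremes give PSPACE and NEXP, which are not known to differ. For fixed passive systems with a constant gap, they give only regular languages in one case and all of NE in the other.

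The systems constructed here are finite but very large, and we have not tried to reduce their size. It remains open how few modes and noise symbols suffice for hardness.

## References

[1] D. Aharonov and S. Irani. Translationally invariant constraint optimization problems. arXiv:2209.08731, 2022.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[3] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. In *STOC*, 1991.

[4] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1(1), 1991.

[5] M. Bafna and D. Minzer. Constant degree networks for almost-everywhere reliable transmission. In *STOC*, 2025.

[6] M. Bafna, D. Minzer, N. Vyas, and Z. Yun. Quasi-linear size PCPs with small soundness from HDX. In *STOC*, 2025.

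[7] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

[8] E. Ben-Sasson and E. Viola. Short PCPs with projection queries. In *ICALP*, 2014.

[9] D. S. Bernstein, S. Zilberstein, and N. Immerman. The complexity of decentralized control of Markov decision processes. In *UAI*, 2000.

[10] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3), 1993.

[11] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[12] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes. Locally testable codes with constant rate, distance, and locality. In *STOC*, 2022.

[13] I. Dinur and O. Meir. Derandomized parallel repetition via structured PCPs. *Computational Complexity*, 20(2), 2011.

[14] M. Ershov and A. Jaikin-Zapirain. Property (T) for noncommutative universal lattices. *Inventiones Mathematicae*, 179, 2010.

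[15] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM–AMS Proceedings 7, 1974.

[16] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 1996.

[17] U. Feige and J. Kilian. Two prover protocols: low error at affordable rates. In *STOC*, 1994.

[18] U. Feige and A. Shamir. Multi-oracle interactive protocols with space bounded verifiers. In *Structure in Complexity Theory*, 1989.

[19] D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. In *FOCS*, 2009.

[20] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[21] M. O. Rabin. Probabilistic automata. *Information and Control*, 6(3), 1963.

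[22] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. Non-approximability of decentralized control. Manuscript.

[23] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[24] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.
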